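\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill$\blacksquare$\par}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\post}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{When Does Empirical Bayes Beat Least Squares? Stein's Phenomenon for Lasso-Type Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
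This paper studies the risk of linear regression when the weight of a convex homogeneous regularizer is chosen by maximizing the marginal likelihood.
For ridge with whitened features, the resulting posterior mean is a James--Stein estimator, which beats least squares at every true parameter.
We determine which bridge and group lasso regularizers keep this guarantee.
For whitened features and every dimension $m$ above an absolute constant, the $L_p$ regularizer does so if and only if $3m/(2m-2)\le p\le2$, and group lasso with equal group sizes does so if and only if the groups have at least three members.
The guarantee holds at every stationary point of the marginal likelihood, so it needs no quasiconcavity.
We also determine the worst-case risk for every convex homogeneous regularizer and every design.
Its ratio to the least squares risk is of order $1+\log\nu$, and is asymptotic to $2\log\nu$, where $\nu$ is the volume ratio of a convex body attached to the model.
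\end{abstract}

\section{Introduction}
Regularization trades fit to the data against the size of the parameter.
Size may be measured by the squared Euclidean norm (ridge), the $L_1$ norm (lasso~\cite{lasso}), the $p$th power of the $L_p$ norm (bridge~\cite{bridge}), or a sum of Euclidean norms (group lasso~\cite{glasso}).
In each case a weight must be chosen for the penalty.
Empirical Bayes reads the penalty as a prior and chooses the weight of largest marginal likelihood~\cite{mackay,park,kyung}.
When this weight is infinite, the parameters are pruned. This is automatic relevance determination (ARD)~\cite{mackay,tipping}.

Yoshida and Watanabe~\cite{yw18,yw25} began an exact analysis of the method for non-conjugate homogeneous regularizers.
They showed that one-parameter lasso and three-parameter group lasso have the same ARD threshold as ridge, and extended the threshold to general models under the assumption that the marginal likelihood is quasiconcave.
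Related pruning criteria appear in~\cite{moderl}.
These results describe the selected weight, but not the accuracy of the regression function obtained from it.

For ridge, that accuracy is the classical reason to trust the method.
With whitened features, the ARD rule is a positive-part James--Stein estimator~\cite{js,em,nakajima}, and in dimension four or more its risk is always below that of least squares.
For non-conjugate priors, the available theory mainly gives convergence rates and asymptotic optimality~\cite{johnstone,jiang,rousseau}.
The closest exact results are those of Zhou and Hwang~\cite{zhou} and Maruyama~\cite{maruyama}, who constructed minimax shrinkage rules from the $L_p$ norm.
Their rules are explicit formulas with a free constant.
Empirical Bayes has no free constant and no closed form, and it can jump between peaks of the marginal likelihood.

For which regularizers, then, is empirical Bayes guaranteed to help, and how much harm can it do otherwise?
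We obtain three results.
\begin{enumerate}
\item For bridge and group lasso with whitened features, we give necessary and sufficient conditions for domination of least squares in all sufficiently large dimensions. To our knowledge, no domination theorem was available for marginal likelihood tuning of a non-conjugate member of either family.
\item For every convex homogeneous regularizer and every design, we determine the worst-case risk in terms of a volume ratio, with the sharp leading constant.
\item We relate these results to the question in~\cite{yw25} of which regularizers give a quasiconcave marginal likelihood. Quasiconcavity for all data forces a bounded volume ratio, and hence a risk within an absolute factor of least squares.
\end{enumerate}

\section{Problem Statement}
We first fix the model, the estimator and the risk. Throughout, $\|\cdot\|$ is the Euclidean norm.

\subsection{Regularized Linear Regression Model}
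Let $\Phi\in\setR^{n\times m}$ have rank $k\ge1$. Following~\cite{yw25}, we take
\begin{align}
 \bm y\sim\mathcal N(\Phi\bw,I),\qquad p(\bw|\lambda)\propto e^{-\lambda h(\bw)}. \label{eq:model}
\end{align}
The regularizer $h:\setR^m\to\setR$ is convex and positive off the origin, and $h(a\bw)=|a|^\kappa h(\bw)$ for a fixed $\kappa\ge1$.
In the main examples, $\bw$ is split into $G$ disjoint groups $\bw_j\in\setR^d$, so that $m=dG$, and
\begin{align}
 h(\bw)=\sum_{j=1}^G\|\bw_j\|^p. \label{eq:family}
\end{align}
\begin{itemize}
\item The \emph{bridge model} has $d=1$ and $p\ge1$. It includes lasso ($p=1$) and ridge ($p=2$).
\item The \emph{group lasso model} has $p=1$. The case $G=1$ is the one analyzed in~\cite{yw25}.
\end{itemize}

\subsection{Empirical Bayes Estimation}
Let $Z(\lambda)=\int p(\bm y|\bw)p(\bw|\lambda)d\bw$, extended continuously to $\lambda=\infty$.
Let $\hat\lambda\in(0,\infty]$ be any measurably chosen maximizer of $Z$.
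The empirical Bayes estimator $\hat\bw$ is the posterior mean at $\hat\lambda$. ARD is the case $\hat\lambda=\infty$, in which $\hat\bw=\bm0$.
The risk is
\begin{align}
 R=E\|\Phi(\hat\bw-\bw)\|^2,
\end{align}
where $\bw$ is fixed.
Least squares has the constant risk $k$, which is the minimax value.
We say that $\hat\bw$ \emph{dominates least squares} if $R<k$ for every $\bw$.

Choose orthonormal coordinates on the range of $\Phi$, and let $\bt,\bx\in\setR^k$ represent $\Phi\bw$ and the projection of $\bm y$.
Then $\bx=\bt+\bxi$ with $\bxi\sim\mathcal N(\bm0,I)$, and we write $R=R(\bt)$.
The prior density of $\bt$ is $f_s(\bt)=s^{-k}f(\bt/s)$, where $s\propto\lambda^{-1/\kappa}$. We may normalize $s$ as we like, and $s=0$ means $\lambda=\infty$.
Marginals of log-concave densities are log-concave~\cite{bl}, so $f=f(\bm0)e^{-V}$ with $V$ finite, even and convex.
Put $V_s(\bt)=V(\bt/s)$.
Up to a factor free of $s$, the marginal likelihood is
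\begin{align}
 z(\bx,s)=\int e^{-\|\bx-\bt\|^2/2}f_s(\bt)\,d\bt,
\end{align}
with $z(\bx,0)=e^{-\|\bx\|^2/2}$.

We write $\post{\cdot}$, $\Var$ and $\Cov$ for posterior moments given $(\bx,s)$, and define
\begin{align*}
 \bd=\post{\bt},\qquad \bg=\bx-\bd,\qquad U=s\,\partial_s\log z .
\end{align*}
Differentiation and integration by parts give, for $s>0$,
\begin{align}
 \bg&=-\nabla_{\bx}\log z=\post{\nabla V_s},\qquad \nabla_{\bx}\bd=\Cov(\bt), \label{eq:g}\\
 U&=\post{\bt^\tp\nabla V_s}-k=\post{\bt^\tp(\bx-\bt)}=\bd^\tp\bg-\dv\bd. \label{eq:U}
\end{align}
The posterior is a unit Gaussian times a log-concave function.
The Brascamp--Lieb inequality~\cite{bl} therefore gives
\begin{align}
 \Var F\le\post{\|\nabla F\|^2} \label{eq:BL}
\end{align}
for locally Lipschitz $F$. In particular, $0\preceq\nabla_{\bx}\bg\preceq I$.

\section{Main Theorems}
Section~\ref{sec:dom} treats domination for the bridge and group lasso models. Section~\ref{sec:gen} treats the worst-case risk of the general model~\eqref{eq:model}.

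\subsection{Domination for Bridge and Group Lasso Models}\label{sec:dom}
Here we impose the whitening condition of~\cite{yw25},
\begin{align}
 \Phi^\tp\Phi=nI. \label{eq:white}
\end{align}
Thus $k=m$, $\bt=\sqrt n\,\bw$ and $\bx=\Phi^\tp\bm y/\sqrt n$.
Call $s$ \emph{critical} for $\bx$ if either $s>0$ and $U(\bx,s)=0$, or $s=0$ and $\|\bx\|^2\le m$.
The prior covariance is a multiple of $I$, so the expansion in~\cite[Prop.~5]{yw25} shows that $z(\bx,s)>z(\bx,0)$ for small $s$ when $\|\bx\|^2>m$.
Hence every maximizer is critical.

\begin{theorem}\label{thm:dom}
There is an absolute constant $m_0$ such that, under \eqref{eq:white} and for all $m\ge m_0$, the following hold.
\begin{enumerate}
\item In the bridge model, $\hat\bw$ dominates least squares if and only if
\begin{align}
 \frac{3m}{2m-2}\le p\le2. \label{eq:range}
\end{align}
\item In the group lasso model, $\hat\bw$ dominates least squares if and only if $d\ge3$.
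\end{enumerate}
Inside these ranges, domination holds for every measurable choice of a critical $s$.
Outside them, $R(\bt)>m$ for some $\bt$, and this is true for every $m\ge2$.
\end{theorem}

Thus lasso never has the James--Stein guarantee, and grouping the parameters in pairs does not restore it. Grouping them in triples does.
If every group has its own $\lambda$, as in~\cite{yw25}, the risks of the groups add. The case $G=1$ then gives domination whenever all groups have size at least $m_0$.

The lower endpoint in \eqref{eq:range} has a precedent.
Zhou and Hwang~\cite{zhou} proved that $x_i(1-c_0|x_i|^{p-2}/\|\bx\|_p^p)_+$ is minimax for $p\le2$ and $0<c_0\le2\{m-2-(2-p)(m-1)\}$.
For very large signals, empirical Bayes behaves like their rule with $c_0=m$, and their condition becomes \eqref{eq:range}.
The main work below is to show that no further constraint arises at any finite signal strength.

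The theorem follows from Props.~\ref{prop:far}, \ref{prop:strong} and~\ref{prop:weak}.
The first gives necessity. The other two give sufficiency for strong and for bounded signals, and both rest on Props.~\ref{prop:one} and~\ref{prop:crit}.
We normalize $s$ by
\begin{align*}
 V_s(\bt)=\frac mp\Big(\frac{N(\bt)}s\Big)^p,\quad
 N(\bt)^p=\frac1G\sum_j\Big(\frac{\|\bt_j\|}{\sqrt d}\Big)^p .
\end{align*}
The function $N$ is a norm, and $N\le\|\cdot\|/\sqrt m$ when $p\le2$.

\begin{proposition}\label{prop:far}
Let $\bm a\in\setR^m$ have $a_j:=\|\bm a_j\|>0$ for all $j$, and put $H=\sum_ja_j^p$.
As $L\to\infty$, $L^2\{R(L\bm a)-m\}$ converges to
\begin{align}
 \frac m{H^2}\Big[(m+2p)\sum_ja_j^{2p-2}-2(d+p-2)H\sum_ja_j^{p-2}\Big]. \label{eq:far}
\end{align}
\end{proposition}
\begin{proof}
Near $L\bm a$, the maximized marginal likelihood is asymptotic to a multiple of $N(\bx)^{-m}$, and Stein's identity~\cite{stein} turns this into \eqref{eq:far}. See Appendix~\ref{app:far}.
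\end{proof}

When all $a_j=1$, the bracket has the sign of $m+2p-2(d+p-2)G$.
This is positive for bridge with $p<3m/(2m-2)$ and for group lasso with $d\le2$.
For bridge with $p>2$ and $\bm a=(1,\epsilon,\dots,\epsilon)$, the bracket tends to $m+2$ as $\epsilon\to0$.
This proves the last assertion of Theorem~\ref{thm:dom}.

For sufficiency we work in the following two cases, each with its own constant $c\in[1,2]$:
\begin{itemize}
\item[(B)] bridge with $3/2\le p\le2$, and $c=2p-2$;
\item[(G)] group lasso with $d\ge3$, and $c=5/4$.
\end{itemize}
For fixed $s$, the posterior factorizes over the groups.
With $r_j=\|\bx_j\|$, we can write $\bd_j=A(r_j)\bx_j$, $\bg_j=B(r_j)\bx_j$ and $U=\sum_ju(r_j)$, where $A+B=1$.
Define the scalar functions $\delta=Ar$, $g=Br$, $\omega=B/A$ and
\begin{align}
 Q=g^2-2\{g'+(d-1)B\},\qquad \Gamma=c\,\omega u-Q. \label{eq:Gamma}
\end{align}
Then $\sum_jQ(r_j)=\|\bg\|^2-2\dv\bg$ is Stein's unbiased estimate of $R-m$ for a \emph{fixed} $s$.
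At $s=0$ we have $B=1$, and we set $\Gamma=(c-1)r^2+(2-c)d$.

\begin{lemma}\label{lem:basic}
For $s>0$, the functions $B\in(0,1)$ and $\omega$ are nonincreasing in $r$.
Moreover, $u(0)<0$, $0\le u'\le pg$, and $u(r)\ge0$ implies $Br^2\ge d$.
For each $d$, the functions $B$, $g'$ and $\Gamma$ are jointly continuous in $(p,s,r)$, including at $s=0$.
Finally, $\Gamma\le r^2+d$ and $\Gamma(0)=(2-c)dB(0)$.
\end{lemma}
\begin{proof}
The prior is a Gaussian scale mixture, and the posterior of $\|\bt_j\|$ is stochastically monotone in $r$ and $s$. See Appendix~\ref{app:basic}.
\end{proof}

The next proposition is the key step. It bounds the risk estimate of one group by a decreasing multiple of that group's score $u$.

\begin{proposition}\label{prop:one}
For all $r,s\ge0$,
\begin{align}
 \Gamma\ge\begin{cases}(2p-3)g^2&\text{in case (B)},\\ (g^2+3dB)/180&\text{in case (G)}.\end{cases}
\end{align}
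\end{proposition}
\begin{proof}
In case (B), a maximum principle in the noise variance shows that $g/\delta^{p-1}$ is nondecreasing.
In case (G), we compare the posterior of the shrinkage factor with a beta distribution. See Appendix~\ref{app:one}.
\end{proof}

\begin{proposition}\label{prop:crit}
If $s$ is critical for $\bx$, then for some $D\ge0$,
\begin{align}
 \sum_jQ(r_j)=-\sum_j\Gamma(r_j)-cD. \label{eq:key}
\end{align}
In addition, $\|\bg\|^2\le2m$ and $|s-N(\bx)|\le2$.
\end{proposition}
\begin{proof}
For $s=0$, take $D=m-\|\bx\|^2$; all claims are immediate.
Let $s>0$. Since $\sum_ju(r_j)=0$ and $u(0)<0$, the function $u$ has a zero $r_0$.
Then \eqref{eq:key} holds with
\begin{align}
 D=\sum_j\{\omega(r_0)-\omega(r_j)\}u(r_j), \label{eq:D}
\end{align}
and each term is nonnegative by Lemma~\ref{lem:basic}.
As $\Gamma\ge0$, it follows that $\|\bg\|^2\le2\dv\bg\le2m$.

By \eqref{eq:U}, $U=0$ means $\post{N(\bt)^p}=s^p$.
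The inequalities of Jensen and Minkowski, with $\post{\|\bt-\bd\|^2}\le m$, give $N(\bd)\le s\le N(\bd)+1$.
Also $N(\bd)\le N(\bx)\le N(\bd)+\sqrt2$, which proves the last claim.
\end{proof}

So the fixed-$s$ risk estimate is favorable at every critical point.
It remains to pay for choosing $s$ from the data, a cost known as the excess degrees of freedom~\cite{rosset}.

\begin{proposition}\label{prop:strong}
There are absolute constants $t_0$ and $m_1$ such that, in case (B) with \eqref{eq:range} and in case (G), $R(\bt)<m$ whenever $N(\bt)\ge t_0$ and $m\ge m_1$.
\end{proposition}
\begin{proof}
When $N(\bx)>4$, the critical $s$ is unique and smooth, and implicit differentiation bounds its cost.
At the endpoint of \eqref{eq:range} the leading terms cancel, and $D$ supplies the margin. See Appendix~\ref{app:strong}.
\end{proof}

\begin{proposition}\label{prop:weak}
For every $t_0>0$ there is $m_2$ such that, in cases (B) and (G), $R(\bt)<m$ whenever $N(\bt)\le t_0$ and $m\ge m_2$.
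\end{proposition}
\begin{proof}
Here the selected $s$ may jump, so we do not differentiate it.
The gain from $\Gamma$ is of order $m$, and the cost of selection is smaller, uniformly over critical $s$. See Appendix~\ref{app:weak}.
\end{proof}

Taking $m_0=\max(m_1,m_2,2)$ completes the proof of Theorem~\ref{thm:dom}.

\subsection{Worst-Case Risk for General Regularization Model}\label{sec:gen}
Now let $h$ and $\Phi$ be arbitrary as in \eqref{eq:model}.
Let $|\cdot|$ denote volume and $\ball$ the unit ball of $\setR^k$.
Define
\begin{align}
 K=\{\bt:V(\bt)\le k\},\qquad \nu=\big(|K|/|\varrho\ball|\big)^{1/k}\ge1,
\end{align}
where $\varrho\ball$ is the largest ball in $K$.
This is the volume ratio of~\cite{szarek}, taken with respect to the inscribed ball instead of the best inscribed ellipsoid.
If $k=m$, then $K$ is a dilate of $\Phi\{h\le1\}$, so $\nu$ can be read off from the unit ball of the regularizer.

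\begin{theorem}\label{thm:gen}
Put $\ell=\sqrt{2\log\nu}$. For every model \eqref{eq:model},
\begin{align}
 \max\{1,\ \ell-2\ell^{1/3}-4\}\le\sup_{\bt}\sqrt{R(\bt)/k}\le\ell+5. \label{eq:gen}
\end{align}
Hence $\sup R\asymp k(1+\log\nu)$ with absolute constants, and $\sup R=(2+o(1))k\log\nu$ as $\nu\to\infty$, uniformly over all regularizers, designs and dimensions.
\end{theorem}

For whitened bridge models, $\nu\asymp\max\{1,m^{1/2-1/p}\}$.
For fixed $p$ and $m\to\infty$, the two theorems therefore give three regimes:
\begin{align*}
 \frac{\sup R}{m}\ \begin{cases}\text{exceeds $1$ and stays bounded}&(1\le p\le3/2),\\ \text{equals $1$ eventually}&(3/2<p\le2),\\ \sim(1-2/p)\log m&(p>2).\end{cases}
\end{align*}
For lasso with an invertible Gram matrix $\Sigma=\Phi^\tp\Phi$, the volume $2^m/m!$ of the $L_1$ ball gives
\begin{align*}
 \nu^2\asymp(\det\Sigma)^{1/m}\max_{\bm\epsilon\in\{\pm1\}^m}\bm\epsilon^\tp\Sigma^{-1}\bm\epsilon/m.
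\end{align*}

Theorem~\ref{thm:gen} is deduced from the following proposition.
We normalize $s$ so that $\varrho=1$, and choose a unit vector $\bm e$ with $\bm e^\tp\bt\le1$ on $K$.

\begin{proposition}\label{prop:geom}
The following hold for all $\bx$.
\begin{enumerate}
\item If $s$ maximizes $z(\bx,\cdot)$, then $\bd\in sK$ and $s\|\bg\|\le2k$.
\item $z(\bx,s)\le e^{-\|\bg\|^2/2}$ for $s\ge0$.
\item The number $z_0=(2\pi/k)^{k/2}f(\bm0)$ satisfies $(e^{5/2}\nu)^{-k}\le z_0\le(3.5/\nu)^k$.
\item $z(\bx,s)\le z_0(\sqrt k/s)^k$ for $s>0$. If $\bx+\sqrt{2k}\,\ball\subset sK$, then also $z(\bx,s)\ge z_0(\sqrt k/(2es))^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first item combines stationarity with the convexity of $V$. The others are estimates of the defining integrals. See Appendix~\ref{app:geom}.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:gen}:}
Let $\hat s$ be a maximizer, and write $\|\bg\|=\gamma\sqrt k$ at $\hat s$.
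Suppose $\gamma\ge\sqrt2$.
Item 1 gives $\hat s\le\gamma\sqrt k$, so $\bx+\sqrt{2k}\,\ball=\bd+\bg+\sqrt{2k}\,\ball\subset3\gamma\sqrt k\,K$.
Items 2--4 give
\begin{align*}
 e^{-k\gamma^2/2}\ge z(\bx,\hat s)\ge z(\bx,3\gamma\sqrt k)\ge(6e^{7/2}\gamma\nu)^{-k}.
\end{align*}
Thus $\gamma^2-2\log\gamma\le\ell^2+11$.
The left side increases for $\gamma\ge1$, and at $\gamma=\ell+4$ it is at least $\ell^2+8\ell+16-2\log4-\ell/2>\ell^2+11$.
Hence $\gamma\le\ell+4$ for every $\bx$.
Since $\bd-\bt=\bxi-\bg$, the upper bound follows.

The lower bound $1$ is the minimax bound.
For the other, put $t=\ell^{1/3}$, assume $\ell-2t-4>0$, and take $\bt=(\ell-t)\sqrt k\,\bm e$.
With probability at least $1-t^{-2}$ we have $\|\bxi\|\le t\sqrt k$, and then $z(\bx,0)\ge\nu^{-k}$.
On this event, items 3 and 4 force $\hat s<4\sqrt k$, so $\bm e^\tp\bd\le4\sqrt k$ by item 1.
Therefore $\sqrt{R/k}\ge(1-t^{-2})(\ell-t-4)\ge\ell-2t-4$. \hfill$\blacksquare$

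\section{Discussion}
\subsection{Quasiconcavity of $Z(\lambda)$}
Yoshida and Watanabe~\cite{yw25} asked which regularizers make $Z$ quasiconcave.
The volume ratio gives a necessary condition that applies to every convex homogeneous regularizer and every design.

\begin{proposition}\label{prop:qc}
If $Z$ is quasiconcave for every $\bm y$, then $\log\nu<15$, and hence $R\le110k$ everywhere.
\end{proposition}
\begin{proof}
Take $\bx=6\sqrt k\,\bm e$.
The bound $V(\bt)\ge k\bm e^\tp\bt-k$ from \eqref{eq:gauge} in Appendix~\ref{app:geom} gives
\begin{align*}
 z(\bx,\sqrt k)\le z_0\,E\,e^{k-\sqrt k\bm e^\tp(\bx+\bxi)}=z_0e^{-9k/2}.
\end{align*}
By Prop.~\ref{prop:geom}, $z(\bx,8\sqrt k)\ge z_0(16e)^{-k}$, which is strictly larger.
If $\log\nu\ge15$, then $z(\bx,0)=e^{-18k}$ is strictly larger as well, so $Z$ is not quasiconcave.
The risk bound follows from $(\sqrt{30}+5)^2<110$.
\end{proof}

For example, no bridge regularizer with $p>2$ gives a quasiconcave $Z$ for all data in high dimension, even under whitening.
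For $m\ge2$, ill-conditioned designs make $\nu$ arbitrarily large for any $h$, so Conjecture~1 of~\cite{yw25} cannot hold for all designs.
For Gaussian priors, multiple stationary points are familiar from variance component models~\cite{gross}.

\subsection{On the Application of the Theorems}
A shortcut proposed in~\cite{yw25} sets $\hat\lambda=\infty$ whenever $\|\Phi^\tp\bm y\|\le\|\Phi\|_F$, which under whitening reads $\|\bx\|^2\le m$.
Its justification there assumes quasiconcavity.
In the ranges of Theorem~\ref{thm:dom}, the shortcut is safe without that assumption.
One may prune when the test says so, and otherwise accept any finite root of $dZ/d\lambda$. The resulting posterior mean still dominates least squares.

Theorem~\ref{thm:gen} also covers the MAP estimator at $\hat\lambda$ when $k=m$.
Let $\psi$ be the negative log posterior and $\bt^*$ its minimizer.
Strong convexity and integration by parts give $\post{\|\bt-\bt^*\|^2}\le\post{(\bt-\bt^*)^\tp\nabla\psi}=k$.
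Thus $\|\bd-\bt^*\|\le\sqrt k$, and the bounds in \eqref{eq:gen} change by at most $1$.

\section{Conclusion}
We determined when the James--Stein guarantee of empirical Bayes survives the loss of conjugacy in bridge and group lasso models.
In high dimension, the boundaries are the exponents $3/2$ and $2$ and the group size three.
For general convex homogeneous regularizers and designs, one volume ratio determines the order of the worst-case risk.
Theorem~\ref{thm:dom} concerns the posterior mean with known noise variance, and we have not computed $m_0$.
Exact domination in small dimensions, for the MAP estimator, and for correlated designs is not settled here.

\appendices

\section{Proof of Prop.~\ref{prop:far}}\label{app:far}
Rescale the marginal likelihood as
\begin{align*}
 z_L(\bx,\sigma)=L^m(2\pi)^{-m/2}z(L\bx,L\sigma)=Ef_\sigma(\bx+\bxi/L).
\end{align*}
Let $W$ be a closed ball around $\bm a$ on which no group vanishes.
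The function $f_\sigma(\bx)$ is smooth near $W$.
Hence $z_L\to f_\sigma(\bx)$ with all derivatives in $(\bx,\sigma)$, uniformly for $\bx\in W$ and $\sigma$ in compact subsets of $(0,\infty)$.

We have $z_L\le\sigma^{-m}f(\bm0)$.
Splitting the convolution also shows that $z_L$ is at most the sum of the suprema of $f_\sigma$ and of the density of $\bxi/L$ outside the ball of radius $\|\bx\|/2$.
So for large $L$ and all $\bx\in W$, the maximizers in $\sigma$ lie in one compact subset of $(0,\infty)$.

The limit $\sigma\mapsto f_\sigma(\bx)$ has a unique, nondegenerate maximum at $\sigma=N(\bx)$, with value proportional to $N(\bx)^{-m}$.
By the implicit function theorem, the maximizer of $z_L$ is unique and smooth on $W$ for large $L$, and
\begin{align*}
 \Psi_L:=\log\max_\sigma z_L\ \to\ \Psi:=-m\log N+\text{const}
\end{align*}
in $C^2(W)$.
Let $\hat\bg$ denote $\bg$ at the selected scale.
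By \eqref{eq:g} and stationarity, $\hat\bg(L\bx)=-L^{-1}\nabla\Psi_L(\bx)$ on $W$.

We always have
\begin{align}
 R-m=E\big[\|\hat\bg\|^2-2\bxi^\tp\hat\bg\big]. \label{eq:risk}
\end{align}
Insert a smooth cutoff $\chi(\bx/L)$, where $\chi$ is supported in $W$ and equals $1$ near $\bm a$.
Apply Stein's identity $E[\bxi^\tp\bm F]=E[\dv\bm F]$ to $\bm F=\chi(\bx/L)\hat\bg$.
Since $\|\hat\bg\|\le\|\bx\|$, the cutoff errors are exponentially small in $L^2$.
Thus $L^2(R-m)\to\|\nabla\Psi(\bm a)\|^2+2\Delta\Psi(\bm a)$.
Finally,
\begin{align*}
 \|\nabla\Psi(\bm a)\|^2&=\frac{m^2}{H^2}\sum_ja_j^{2p-2},\\
 \Delta\Psi(\bm a)&=\frac{mp}{H^2}\sum_ja_j^{2p-2}-\frac{m(d+p-2)}H\sum_ja_j^{p-2},
\end{align*}
which gives \eqref{eq:far}.

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
The prior of one group is proportional to $e^{-\mu\rho^p/p}$, where $\rho=\|\bt_j\|$ and $\mu=d^{1-p/2}s^{-p}$.
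It is a mixture of $\mathcal N(\bm0,s^2TI)$ over a variable $T>0$ whose law does not depend on $s$~\cite{west,kyung}.
Put $b=1/(1+s^2T)$ and $v=\Var b$.
The posterior of $T$ is its prior reweighted by $b^{d/2}e^{-r^2b/2}$.
Hence $B=\post b\in(0,1)$ and $B'=-rv\le0$, so $\omega$ is nonincreasing too.
Substitution in \eqref{eq:U} and \eqref{eq:Gamma} gives
\begin{align}
 g'&=B-r^2v,\qquad u=A(Br^2-d)-r^2v, \label{eq:mix}\\
 \Gamma&=(c-1)g^2+(2-c)dB-r^2v\,(2+cB/A). \label{eq:Gmix}
\end{align}
These formulas prove $u(0)<0$, the implication $u\ge0\Rightarrow Br^2\ge d$, the bound on $\Gamma$ and the value of $\Gamma(0)$.

Continuity is clear for $s>0$.
The prior moments $ET$ and $ET^2$ are fixed by the second and fourth moments of $\rho$ at $s=1$. For fixed $d$, they are bounded above and away from zero, uniformly in $p$.
For bounded $r$ and $s\le1$, the normalized posterior weight is bounded above, and is bounded away from zero on bounded sets of $T$.
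Thus $A=\post{1-b}\asymp s^2$ and $v\le\post{(1-b)^2}=O(s^4)$.
Now \eqref{eq:mix} and \eqref{eq:Gmix} give continuity at $s=0$.

Let $M(t)$ be the average of $e^{tn_1}$ over unit vectors $\bm n\in\setR^d$, and put $\zeta=M'/M$.
As $M$ is even and log-convex, $\zeta$ is nonnegative and increasing on $[0,\infty)$.
The posterior density of $\rho$ is proportional to $\rho^{d-1}e^{-\rho^2/2-\mu\rho^p/p}M(r\rho)$.
By \eqref{eq:g} and \eqref{eq:U},
\begin{align}
 u=\mu\post{\rho^p}-d,\qquad g=\mu\post{\rho^{p-1}\zeta(r\rho)}. \label{eq:rad}
\end{align}
Increasing functions of $\rho$ have nonnegative covariance, so
\begin{align*}
 u'&=\mu\Cov(\rho^p,\rho\,\zeta(r\rho))\ge0,\\
 \partial_\mu(g/\mu)&=-\Cov(\rho^p/p,\rho^{p-1}\zeta(r\rho))\le0.
\end{align*}
Equality of the mixed derivatives of $\log z$ now gives $u'=-s\partial_sg=p\mu\,\partial_\mu g\le pg$.

\section{Proof of Prop.~\ref{prop:one}}\label{app:one}
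By continuity we may assume $r,s>0$.

\emph{Case (B).}
Put $q=p-1$.
Since $u=\delta g-\delta'$, we have
\begin{align*}
 \Gamma&=(2p-3)g^2+2F/\delta,\\
 F&:=\delta g'-qg\delta'=rg'-qg-(1-q)gg'.
\end{align*}
We must show $F\ge0$.
It suffices to do so for the smooth potential $V_\epsilon(\theta)=\mu(\epsilon+\theta^2)^{p/2}/p$ and then let $\epsilon\to0$.
For $\theta\ge0$,
\begin{align*}
 \theta V_\epsilon''&=\Big(1-\frac{(1-q)\theta^2}{\epsilon+\theta^2}\Big)V_\epsilon'\ge qV_\epsilon',\\
 V_\epsilon'''&=\mu(p-2)\theta(\epsilon+\theta^2)^{p/2-3}(3\epsilon+q\theta^2)\le0.
\end{align*}
Let the noise variance be $\tau\in[0,1]$, and set
\begin{align*}
 g(r,\tau)=-\partial_r\log E\,e^{-V_\epsilon(r+\sqrt\tau\xi)}.
\end{align*}
This function is smooth and odd in $r$, with $g(r,0)=V_\epsilon'(r)$.
The heat equation gives $\partial_\tau g=g''/2-gg'$.
Log-concavity gives $g'\ge0$, and $\tau g'\le1$ because the posterior variance is $\tau(1-\tau g')$.
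For $r\ge0$, the posterior is log-concave with mean in $[0,r]$ and variance at most $1$.
The functions $g,g',g''$ are polynomials in posterior moments of derivatives of $V_\epsilon$, so they grow at most polynomially in $r$, uniformly in $\tau$.

On $[0,\infty)\times[0,1]$, consider
\begin{align*}
 \mathcal L=\partial_\tau-\tfrac12\partial_r^2+g\,\partial_r+g'.
\end{align*}
Both $\mathcal L$ and $\mathcal L+2g'$ obey the maximum principle for functions of polynomial growth.
Indeed, $g,g'\ge0$, so $e^{C\tau}(1+r^2)^j$ is a strict supersolution for each $j\ge1$ and large $C$.

Differentiating the equation for $g$ gives $\mathcal Lg'=0$ and $(\mathcal L+2g')g''=0$.
Since $g''=0$ at $r=0$ and $g''\le0$ at $\tau=0$, we obtain $g''\le0$.
(This is a one-site reversed GHS inequality; compare~\cite{emn}.)
Next,
\begin{align*}
 \mathcal Lg&=gg',\qquad \mathcal L(rg')=gg'-g'',\\
 \mathcal L(\tau gg')&=gg'-\tau g'g''.
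\end{align*}
Therefore $\tilde F=rg'-qg-(1-q)\tau gg'$ satisfies
\begin{align*}
 \mathcal L\tilde F=-g''\{1-(1-q)\tau g'\}\ge0.
\end{align*}
It vanishes at $r=0$ and is nonnegative at $\tau=0$.
Hence $\tilde F\ge0$, and $\tau=1$ gives $F\ge0$.

\emph{Case (G).}
The identity $e^{-\mu\rho}\propto\int_0^\infty t^{-1/2}e^{-\rho^2/(2t)-\mu^2t/2}dt$ shows that $s^2T$ has the gamma law with shape $(d+1)/2$ and rate $\mu^2/2$.
So the posterior density of $b\in(0,1)$ is
\begin{align*}
 \pi(b)\propto(1-b)^{(d-1)/2}\,b^{-3/2}\,e^{-\mu^2/(2b)-r^2b/2}.
\end{align*}
Let $\pi_0(b)\propto b^{\alpha-1}(1-b)$ with $\alpha=2B/A$.
This beta density has the same mean $B$ as $\pi$, and its variance is $A^2B/(2+A)$.
The function
\begin{align*}
 b^2\frac{d}{db}\log\frac{\pi}{\pi_0}=\frac{\mu^2}2-\Big(\alpha+\frac12\Big)b-\frac{r^2b^2}2-\frac{(d-3)b^2}{2(1-b)}
\end{align*}
is decreasing because $d\ge3$.
Hence $\pi/\pi_0$ is unimodal, and $\{\pi\ge\pi_0\}$ is an interval, with endpoints $b_1$ and $b_2$.
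As in the cut criterion of~\cite{karlin}, $\int(b-b_1)(b-b_2)(\pi-\pi_0)\,db\le0$.
Since the means agree, this says
\begin{align}
 v\le A^2B/(2+A). \label{eq:var}
\end{align}

Put $X=r^2v$.
By \eqref{eq:mix} and $g'\ge0$, we have $B\ge X$.
By \eqref{eq:var}, $g^2\ge XB(2+A)/A^2$.
Thus
\begin{align*}
 g^2+3dB\ge g^2+9B\ge X(2-A+8A^2)/A^2,
\end{align*}
while \eqref{eq:Gmix} reads
\begin{align*}
 4\Gamma=g^2+3dB-X(5A+3A^2)/A^2.
\end{align*}
The two quadratics differ by $2-6A+5A^2\ge1/5$, and the first is at most $9$ on $[0,1]$.
It follows that $4\Gamma\ge(g^2+3dB)/45$.

\section{Proof of Prop.~\ref{prop:strong}}\label{app:strong}
All constants in this proof are absolute and positive.

\emph{Step 1: the cost of tuning.}
Let $s\ge2$ be critical. Then $\post{N^p}=s^p$.
Since $0\le2p-2\le p$, Jensen's inequality gives
\begin{align}
 \|\bg\|^2\le\post{\|\nabla V_s\|^2}=\frac d{s^2}\sum_j\Big\langle\Big(\frac{\|\bt_j\|}{s\sqrt d}\Big)^{2p-2}\Big\rangle\le\frac m{s^2}. \label{eq:grad}
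\end{align}
Differentiating $U=p\post{V_s}-m$ and using \eqref{eq:BL} and \eqref{eq:grad}, we find that at such an $s$,
\begin{align*}
 -s\partial_sU=pm-p^2\Var V_s\ge pm(1-p/s^2)>0.
\end{align*}
So $U(\bx,\cdot)$ has at most one zero in $[2,\infty)$.
On $\Omega=\{N(\bx)>4\}$, every critical $s$ exceeds $2$ by Prop.~\ref{prop:crit}.
The critical $s$ is therefore unique on $\Omega$, and it is smooth with $\nabla\log s=\nabla_{\bx}U/(-s\partial_sU)$.

We have $s\partial_s\bg=-\nabla_{\bx}U$, and $\|\nabla_{\bx}U\|\le p\|\bg\|$ by Lemma~\ref{lem:basic}.
With \eqref{eq:key}, the chain rule gives, on $\Omega$,
\begin{align}
 S&:=\|\hat\bg\|^2-2\dv\hat\bg=\sum_jQ(r_j)+\frac{2\|\nabla_{\bx}U\|^2}{-s\partial_sU}\nonumber\\
 &\le-D-\sum_j\Gamma(r_j)+\frac{2p\|\bg\|^2}{m(1-p/s^2)}. \label{eq:S}
\end{align}

\emph{Step 2: case (G), and case (B) with $p\ge7/4$.}
Here $\sum_j\Gamma(r_j)\ge\|\bg\|^2/180$, and the last term of \eqref{eq:S} is at most $8\|\bg\|^2/m$.
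Some group has $u(r_j)\ge0$, so $\|\bg\|\ge1/\|\bx\|$ by Lemma~\ref{lem:basic}.
Also $\|\bx\|\le mN(\bx)$. For large $m$ we obtain
\begin{align}
 S\le-1/\{200m^2N(\bx)^2\}. \label{eq:S1}
\end{align}

\emph{Step 3: case (B) with $p\le7/4$.}
Condition \eqref{eq:range} says that $2p-3\ge2p/m$.
By Prop.~\ref{prop:one}, \eqref{eq:grad} and \eqref{eq:S},
\begin{align*}
 S\le-D+\frac{2p}m\cdot\frac{2p}{s^2}\,\|\bg\|^2\le-D+16/s^4.
\end{align*}
We now bound $D$ from below.
As a function of $a$, the marginal likelihood of one coordinate at $r=sa$ is proportional to $E\,e^{-|a+\xi/s|^p/p}$.
As $s\to\infty$, this converges to $e^{-a^p/p}$ with three derivatives, uniformly for $a\in[1/2,2]$ and $p\in[3/2,7/4]$.
Thus $s^{i+1}g^{(i)}(sa)\to(d/da)^ia^{p-1}$ for $i=0,1,2$.
From $u=(r-g)g-1+g'$ and $\omega'=(rg'-g)/\delta^2$, we get, uniformly,
\begin{align*}
 u(sa)&\to a^p-1,\qquad s\,u'(sa)\to pa^{p-1},\\
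 s^3\omega'(sa)&\to(p-2)a^{p-3}.
\end{align*}
Hence $r_0/s\to1$.
For all $s$ above some constant $s_1$, we then have $u'\ge1/s$ and $\omega'\le-1/(5s^3)$ on $|r-r_0|\le1/4$.
As $u$ and $\omega$ are monotone, each term of \eqref{eq:D} with $|r_j-r_0|\ge1/4$ is at least $1/(80s^4)$.

Let $P(\bx)$ count the indices $i\le m/2$ with $|r_{2i-1}-r_{2i}|\ge1/2$.
Each such pair contains one of these terms, wherever $r_0$ lies. So for $s\ge s_1$,
\begin{align}
 S\le\{16-P(\bx)/80\}/s^4. \label{eq:S2}
\end{align}
The $r_j$ are independent, with densities at most $2/\sqrt{2\pi}<4/5$.
Hence $EP\ge\lfloor m/2\rfloor/5$ for every $\bt$.

\emph{Step 4: integration.}
Let $t=N(\bt)\ge t_0:=\max(12,4s_1)$.
Let $\chi$ equal $1$ for $\|\bxi\|\le t\sqrt m/4$, equal $0$ for $\|\bxi\|\ge t\sqrt m/2$, and be linear in $\|\bxi\|$ in between.
On its support, $N(\bx)\in[t/2,3t/2]$, so $\bx\in\Omega$ and $s\in[t/4,2t]$.
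The Chernoff bound gives
\begin{align*}
 \Pr(\chi<1)\le2^{m/2}e^{-mt^2/64}\le e^{-mt^2/128}.
\end{align*}
Apply Stein's identity to $\chi\hat\bg$ in \eqref{eq:risk}.
Since $\|\hat\bg\|^2\le2m$ everywhere, the Cauchy--Schwarz inequality yields
\begin{align*}
 R-m\le E[\chi S]+Cm\,e^{-mt^2/256}.
\end{align*}
For large $m$, \eqref{eq:S1} gives $E[\chi S]\le-c_1/(m^2t^2)$ in the cases of Step 2.
In the case of Step 3, \eqref{eq:S2} gives
\begin{align*}
 E[\chi S]\le\frac{16}{(t/4)^4}-\frac{E[\chi P]}{80(2t)^4}\le-\frac{c_2m}{t^4}
\end{align*}
for large $m$.
Either bound outweighs the exponential term for all $t\ge t_0$, once $m$ exceeds an absolute constant $m_1$.

\section{Proof of Prop.~\ref{prop:weak}}\label{app:weak}
For fixed $s$, put $Y_j(s)=\bxi_j^\tp\bg_j-\dv\bg_j$ and $\Gamma_j(s)=\Gamma(r_j)\ge0$.
Stein's identity gives $EY_j(s)=0$.
At the selected critical scale $\hat s$, \eqref{eq:key} gives the pointwise bound
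\begin{align}
 \Lambda:=\|\hat\bg\|^2-2\bxi^\tp\hat\bg\le-\sum_j\{\Gamma_j(\hat s)+2Y_j(\hat s)\}. \label{eq:loss}
\end{align}
By \eqref{eq:risk}, we must show $E\Lambda<0$.
Let $\mathcal E=\{\|\bxi\|^2\le4m\}$ and $t_1=t_0+4$.
On $\mathcal E$ we have $N(\bx)\le t_0+2$, and so $\hat s\le t_1$ by Prop.~\ref{prop:crit}.

\emph{(i) Case (G) with large $d$.}
Put $\bar r=2t_1\sqrt d$ and $\beta=1/(4t_1^2)$.
We claim that $B(\bar r)\ge\beta$ for $s\le t_1$.
This is clear if $B(\bar r)\ge1/2$.
Otherwise $s>0$ and $\post\rho\ge\delta(\bar r)\ge s\sqrt d$. Then $u(\bar r)\ge0$ by \eqref{eq:rad}, and Lemma~\ref{lem:basic} gives $B(\bar r)\ge d/\bar r^2=\beta$.

On $\mathcal E$, at least half of the groups have $r_j\le\bar r$.
Proposition~\ref{prop:one} then gives $\sum_j\Gamma_j(\hat s)\ge\beta m/120$. Also $\Pr(\mathcal E)\ge3/4$.

Write $\bt_j=\|\bt_j\|\bm e_j$ with unit vectors $\bm e_j$.
We have $\dv\bg_j\le dB(r_j)$ and $B(r_j)\|\bt_j\|\le\|\bg_j\|+\|\bxi_j\|$. Therefore
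\begin{align*}
 -\sum_jY_j(\hat s)&\le\sum_j\big|\|\bxi_j\|^2-d\big|\\
 &\quad+\Big(\sum_j(\bm e_j^\tp\bxi_j)^2\Big)^{1/2}\big(\sqrt{2m}+\|\bxi\|\big).
\end{align*}
The right side has mean at most $G\sqrt{2d}+(\sqrt2+1)\sqrt{Gm}\le4m/\sqrt d$.
Hence $E\Lambda\le-\beta m/160+8m/\sqrt d$.
This is negative for every $G$ when $d\ge d_0$, where $d_0$ depends only on $t_0$.

\emph{(ii) Case (B), and case (G) with $d<d_0$.}
Only finitely many $d$ remain, so we fix $d$ and let $G\to\infty$.
All estimates below are uniform in $p$ and in $\bt$ with $N(\bt)\le t_0$.

The function $\Gamma$ is continuous and nonnegative.
For no $(p,s)$ does it vanish identically, since $\Gamma(0)>0$ if $c<2$ and $\Gamma\ge g^2$ if $c=2$.
By compactness, there is $\eta>0$ such that $E\Gamma_j(s)\ge\eta$ whenever $s\in[0,t_1]$ and $\|\bt_j\|\le2t_0\sqrt d$.
At least half of the groups satisfy the latter bound.

For $L\ge2t_0$, let $J=\{j:\|\bt_j\|>L\sqrt d\}$. This set has at most $t_0G/L$ elements.
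Its contribution to the right side of \eqref{eq:loss} is at most $2\sqrt{2m}\,\|\bxi_J\|+2d\,\#J$.
This quantity has mean at most $2m\sqrt{2t_0/L}+2mt_0/L$.
Fix $L$ so that this is at most $\eta G/4$.

For $j\notin J$, the processes $\psi_j(s)=\Gamma_j(s)+2Y_j(s)$ are independent, and $\sum_{j\notin J}E\psi_j(s)\ge\eta G/2$ for every $s\in[0,t_1]$.
By Lemma~\ref{lem:basic}, $\psi_j$ is continuous in $(p,s,\bt_j)$ on a compact set, and $|\psi_j|\le C_{d,L}(1+\|\bxi_j\|^2)$.
Given $\epsilon>0$, dominated convergence provides a finite partition of $[0,t_1]$, independent of $G$, $p$ and $\bt_j$, such that the largest oscillation of $\psi_j$ over a cell has mean at most $\epsilon$.
At each partition point, the sum of the $\psi_j$ has variance $O(G)$.
Since $\epsilon$ is arbitrary,
\begin{align*}
 E\sup_{0\le s\le t_1}\Big|\sum_{j\notin J}\{\psi_j(s)-E\psi_j(s)\}\Big|=o(G).
\end{align*}
Consequently,
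\begin{align*}
 E[\Lambda1_{\mathcal E}]\le-\Pr(\mathcal E)\,\eta G/2+\eta G/4+o(G).
\end{align*}
Finally, $\Pr(\mathcal E)\to1$, and $E\Lambda^2=O(m^2)$ because $\|\hat\bg\|^2\le2m$. So $E[\Lambda1_{\mathcal E^c}]=o(G)$.
We conclude that $E\Lambda\le-\eta G/4+o(G)<0$ for all large $G$.

\end{document}
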